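# THE UNDAMPED NEWTON METHOD FOR SUFFICIENT LCP's: ONE NCP-FUNCTION, ALMOST ALL STARTING POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An NCP-function turns a linear complementarity problem (LCP) into a nonsmooth equation. We ask whether this function can be chosen, once and for all, so that Newton's method needs no globalization. We construct a positively homogeneous NCP-function, independent of data and dimension, with the following property. For every feasible LCP with a sufficient matrix and no identically vanishing row, full Newton steps converge Q-quadratically to a solution from almost every starting point. For P-matrices, with a fixed rule at points of nondifferentiability, they converge from every starting point. The function agrees with the Fischer–Burmeister function on a half-plane, and it can have any concave modulus of continuity weaker than Lipschitz. This is sharp: each Lipschitz, positively homogeneous, nondecreasing NCP-function fails on an open set of starting points for some strictly convex quadratic program. The construction proves existence; it does not give an efficient algorithm.

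**Keywords:** NCP-functions, generalized Newton methods, global convergence, linear complementarity, sufficient matrices, principal pivoting.

**Mathematics Subject Classification:** 90C33, 49M15, 65K15.

## 1 Introduction

We consider the LCP

$$x\ge 0,\qquad u(x):=Mx+q\ge 0,\qquad \langle x,u(x)\rangle=0\tag{1.1}$$

in $R^n$ and put $\sigma_i(x)=(x_i,u_i(x))$. An *NCP-function* is a function $g:R^2\to R$ whose zero set is $\{(s,t)\ge0: st=0\}$. It transforms (1.1) into the equations $g(\sigma_i(x))=0$. The usual choices are $\min\{s,t\}$ and the Fischer–Burmeister function $g_2(s,t)=s+t-\sqrt{s^2+t^2}$, cf. [5].

For positively homogeneous $g$, a gradient $(a,b)$ at $(s,t)$ satisfies Euler's identity

$$as+bt=g(s,t).\tag{1.2}$$

Kummer [10, (4.17)] deduced that a Newton step solves a weighted equation. For (1.1) it reads

$$a_i\,x_i^{k+1}+b_i\,u_i(x^{k+1})=0,\qquad i=1,\dots,n,\tag{1.3}$$

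where $(a_i,b_i)$ is the gradient, or a limit of gradients, at $\sigma_i(x^k)$. For his class pNCP of homogeneous Lipschitz functions, he showed how the local regularity hypothesis depends on $g$, and that all steps exist for strongly monotone problems. He also presented a real function with countably many linear pieces on which Newton's method fails from almost every starting point.

These observations suggest the opposite question. *Can an NCP-function with countably many pieces make the method (1.3) succeed from almost every starting point, on all reasonable problems at once?*

With the min-function, (1.3) converges globally under M-matrix type assumptions [8], but it may cycle for P-matrices of order at least three [1]. Semilocal results are given in [14]. For larger classes one adds a line search [4] or a combinatorial safeguard [3]. Sufficient matrices include all P-matrices and all positive semidefinite matrices, so they cover linear and convex quadratic programming. They are usually treated by pivoting [7] or by interior point methods [9]. We know of no earlier NCP-function for which (1.3) alone solves even all problems with symmetric positive definite $M$.

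In §3 we construct one function $g$, and in §4 we prove the following.

(i) If $M$ is a P-matrix, then (1.3) converges Q-quadratically from every starting point. At kinks of $g$, the limit of gradients is chosen by a rule fixed in §3 (Theorem 4.2).

(ii) If $M$ is sufficient, the LCP is feasible and no $u_i$ vanishes identically, then (1.3) converges Q-quadratically to a solution from almost every starting point. Solutions may be degenerate and non-isolated (Theorem 4.5).

The function misses Lipschitz continuity by an arbitrarily small margin. In §5 we show that this margin is necessary.

(iii) Each positively homogeneous, nondecreasing, Lipschitz NCP-function, and each $g\in$ pNCP, fails on an open set of starting points for some symmetric positive definite $M$ (Theorem 5.1).

The idea, prepared in §2, is simple. After a step, $\sigma_i$ lies on a line through the origin. By homogeneity, the next line depends only on the present line and on one sign. Thus each index is an automaton which reads one bit per step, and the slope of its line can serve as memory. We let these automata carry out a pivoting scheme, although they know neither $n$ nor their own index and have no common clock.

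The scheme is a version of the recursion behind Murty's least-index rule [13]. Singular bases are handled by widely separated small parameters, as in lexicographic perturbation. Storing a computation in a real number is familiar from dynamical systems [12].

**Example.** Let $u_i=x_i+2x_{i+1}-1$ with indices modulo 3. This is Morris' example, cf. [6]. With the min-function, (1.3) cycles through $(-1,1,0)$, $(0,-1,1)$, $(1,0,-1)$. At the first point the indices 1 and 3 are violated, and both change their equations. If index 1 waited instead, the next iterate would be the solution $(\frac13,\frac13,\frac13)$. Waiting means that the new line passes very close to a point where $g\neq0$. By (1.2), this requires a very large gradient.

**Notations.** $M$ is a *P-matrix* if each $\xi\ne0$ has an index $i$ with $\xi_i(M\xi)_i>0$. It is a *$P_0$-matrix* if each $\xi\neq0$ has an index with $\xi_i\neq0$ and $\xi_i(M\xi)_i\ge0$, cf. [2]. By Väliaho's theorem [15], $M$ is *sufficient* if and only if there is some $\kappa\ge0$ with

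$$\sum_i\max\{0,-\xi_i(M\xi)_i\}\le(1+4\kappa)\sum_i\max\{0,\xi_i(M\xi)_i\}\quad\text{for all }\xi.\tag{1.4}$$

Sufficient matrices are $P_0$. The LCP is *feasible* if some $x\ge0$ has $u(x)\ge0$. Convergence to $x^*$ is *Q-quadratic* if $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2$ for all large $k$.

## 2 Newton steps as pivot steps

### Sides and tilts

Let $(a,b)\ge0$ be nonzero. If $a\le b$, we assign to it the *side* $\beta=0$ and the *tilt* $\varepsilon=a/b$. Otherwise we put $\beta=1$ and $\varepsilon=b/a$. The line $as+bt=0$ is then spanned by $v^\beta(\varepsilon)$, where

$$v^0(\varepsilon)=(1,-\varepsilon),\qquad v^1(\varepsilon)=(-\varepsilon,1).$$

With vectors $\beta\in\{0,1\}^n$ and $\varepsilon\in[0,1]^n$, equation (1.3) becomes

$$\sigma_i(x)=y_i\,v^{\beta_i}(\varepsilon_i),\qquad i=1,\dots,n.\tag{2.1}$$

We work under the hypothesis

$$M\text{ is a P-matrix,}\quad\text{or}\quad M\text{ is a }P_0\text{-matrix and all }\varepsilon_i>0.\tag{2.2}$$

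Put $\Gamma_i=R_+v^0(\varepsilon_i)\cup R_+v^1(\varepsilon_i)$.

**Lemma 2.1.** *Assume (2.2). Suppose that, for each $i$, one of the four sets $\Gamma_i$, $-\Gamma_i$, $Rv^0(\varepsilon_i)$, $Rv^1(\varepsilon_i)$ contains both $\sigma_i(x)$ and $\sigma_i(x')$. Then $x=x'$.*

**Proof.** The vector $\xi=x-x'$ satisfies $\xi_i(M\xi)_i\le0$ for all $i$. This settles the case of a P-matrix. For $\varepsilon_i>0$ the four sets are graphs of strictly decreasing functions, so the inequality is strict whenever $\xi_i\neq0$. This settles the other case. ∎

Applied with $q=0$, the lemma shows that the Newton matrix is nonsingular. We denote the solution of (2.1) by $x(\beta,\varepsilon)$, $y(\beta,\varepsilon)$. Switching the side of an index with $y_i=0$ changes neither $x$ nor $y$.

### A pivot schedule

Fix $\varepsilon\in[0,1)^n$ with (2.2) and disjoint, possibly empty, index sets $K_0,K_1,\dots$. A *call of $j$* is one of two operations on $\beta$:

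- leave $\beta$ unchanged, which is permitted if $y_i(\beta,\varepsilon)\ge0$ for all $i\in K_j$;
- switch all sides in $K_j$, which is permitted if $y_i(\beta,\varepsilon)\le0$ for all $i\in K_j$.

Let $\Pi_0$ be the empty list and $\Pi_{j+1}=(\Pi_j,\,j,\,\Pi_j,\,j)$.

**Lemma 2.2.** *After any sequence of permitted calls along $\Pi_j$, we have $y\ge0$ on $K_0\cup\dots\cup K_{j-1}$.*

**Proof.** Assume this for $j$, and follow $\Pi_{j+1}$. Let $\beta$ and $\beta'$ be the side vectors after the first and the second copy of $\Pi_j$. Both give $y\ge0$ on $K_0\cup\dots\cup K_{j-1}$.

If $y(\beta,\varepsilon)\ge0$ on $K_j$ as well, the remaining calls switch only indices with $y_i=0$, and we are done. Otherwise the first call of $j$ switches. Then $y(\beta,\varepsilon)\le0$ on $K_j$, with at least one negative component.

Suppose that the second call of $j$ switches too. Then Lemma 2.1 applies to $x(\beta,\varepsilon)$ and $x(\beta',\varepsilon)$. We use $\Gamma_i$ on $K_0\cup\dots\cup K_{j-1}$, the set $-\Gamma_i$ on $K_j$, and the unchanged line for all other indices. Hence the two points coincide. For $i\in K_j$, the pair $\sigma_i$ now lies on two different lines, so $y_i(\beta,\varepsilon)=0$, a contradiction. Therefore the last call leaves $\beta'$ unchanged, and $y(\beta',\varepsilon)\ge0$ on $K_j$. ∎

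### The Fischer–Burmeister map

The gradient of $g_2$ at $v^\beta(\varepsilon)$ has side $\beta$ and tilt

$$F(\varepsilon)=\frac{\varepsilon^2}{(\sqrt{1+\varepsilon^2}+1)(\sqrt{1+\varepsilon^2}+\varepsilon)}.$$

On $(0,1]$ we have $F'>0$ and $\varepsilon^2/6\le F(\varepsilon)\le\varepsilon^2/2$. Write $F^\ell$ for the $\ell$-th iterate and $\delta_\ell=F^\ell(1)$. Then $\delta_1<1/5$ and $6^{1-2^\ell}\le\delta_\ell\le2^{1-2^\ell}$. We say that $\varepsilon$ has *level* $\ell$ if $\delta_{\ell+1}<\varepsilon<\delta_\ell$. For $\ell\ge1$ this implies

$$2^\ell/3\le\log(1/\varepsilon)\le4\cdot2^\ell.\tag{2.3}$$

**Lemma 2.3.** *Let finitely many sequences in $(0,1)$ satisfy $\varepsilon_i^{k+1}=F(\varepsilon_i^k)$ for large $k$, and let $P$ be a real polynomial. Then either $P(\varepsilon^k)=0$ for all large $k$, or $P(\varepsilon^k)\sim c\lambda^{2^k}$ with $c\ne0$ and $0<\lambda\le1$.*

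**Proof.** $F(\varepsilon)=\varepsilon^2/2+\dots$ is analytic at 0. By Böttcher's theorem [11, Theorem 9.1], there is a unique local biholomorphism $\psi$ with $\psi(0)=0$ and $F(\psi(\zeta))=\psi(\zeta^2)$. By uniqueness $\psi$ has real coefficients, and $\psi'(0)=2$. Hence $\varepsilon_i^k=\psi(\zeta_i^{2^k})$ for large $k$, with certain $\zeta_i\in(0,1)$.

Expanding in multi-indices $\alpha$, we get an absolutely convergent series $P(\varepsilon^k)=\sum_\alpha c_\alpha(\zeta^\alpha)^{2^k}$. Only finitely many $\zeta^\alpha$ exceed a given positive number. Collect the terms with equal values $\lambda=\zeta^\alpha$. If some collected coefficient is nonzero, then the largest such $\lambda$ gives the asymptotics, by dominated convergence. ∎

## 3 Construction of the NCP-function

Fix a continuous, increasing, concave function $\mu$ on $R_+$ with $\mu(0)=0$ and $\mu(r)/r\to\infty$ as $r\downarrow0$.

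### Words and levels

We divide the *positions* $0,1,2,\dots$ into consecutive *rounds* $m=1,2,\dots$. Round $m$ consists of $m$ *passes*. Each pass has one *slot* for every term of $\Pi_{3^m}$, in the given order, and this term is the *label* of the slot. A slot consists of $3m$ positions, and the middle $m$ of them form its *window*. Let $\tau_m$ be the length of round $m$.

A *word* $\omega$ is a finite string over $\{0,1,2\}$, with letters in the positions $0,\dots,|\omega|-1$. The letter 0 will record a step with $y_i\ge0$. The letters 1 and 2 will record steps with $y_i<0$.

Let the last position of $\omega$ lie in round $m$, so that $|\omega|\ge m$. The *name* of $\omega$ in this round is the number $\nu\in\{0,\dots,3^m-1\}$ whose ternary digits are the first $m$ letters. If the last letter is nonzero, we call $\omega$

- an *entry*, if this is its first nonzero letter in round $m$;
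- a *pivot*, if it is not an entry, it ends at the last position of the window of a slot with label $\nu$, and all letters in this window are nonzero;
- a *wait* in all other cases.

Choose integers $H(m,\nu)$ such that the intervals

$$J(m,\nu)=[H(m,\nu)-3\tau_m-m,\ H(m,\nu)+m]$$

are pairwise disjoint and lie in $[1,\infty)$. Define $\ell(\emptyset)=1$, $\ell(\omega0)=\ell(\omega)+1$ and, for $d=1,2$,

$$\ell(\omega d)=\begin{cases}|\omega d|+H(m,\nu)&\text{if }\omega d\text{ is an entry in round }m\text{ with name }\nu,\\ \ell(\omega)-2&\text{otherwise.}\end{cases}$$

The difference $\ell(\omega)-|\omega|$ is unchanged by a letter 0. It is set to $H(m,\nu)$ by an entry, and it drops by 3 at any other nonzero letter. So, if the last nonzero letter of $\omega$ lies in round $m$ and $\nu$ is formed by the first $m$ letters, then

$$\ell(\omega)-|\omega|+[-m,m]\subset J(m,\nu).\tag{3.1}$$

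Words consisting of zeros have $\ell(\omega)=|\omega|+1$. Thus $\ell(\omega)>|\omega|$ for all words.

### Coding words by tilts

The *root* of a word is obtained by deleting its trailing zeros. Number the roots by $p=1,2,\dots$ and fix a sequence of disjoint closed intervals of positive length in $(\delta_1,1)$. Let $c_p$ be an increasing affine map of $[0,1)$ into the $p$-th interval. Its slope will be chosen small below. For a word $\omega$ with root number $p$, put

$$e_\omega=F^{\ell(\omega)}\circ c_p,\qquad I_\omega=e_\omega([0,1)).$$

Then $e_{\omega0}=F\circ e_\omega$, and all points of $I_\omega$ have level $\ell(\omega)$. Different words have different roots or different levels, so the intervals $I_\omega$ are disjoint. They lie in $(0,1/5)$ and accumulate only at 0.

We now define $T:(0,1)\to(0,\infty)$. For $\varepsilon=e_\omega(\theta)$, let

$$d=1+\lfloor2\theta\rfloor,\qquad\varepsilon'=e_{\omega d}(2\theta-\lfloor2\theta\rfloor).\tag{3.2}$$

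Put $T(\varepsilon)=\varepsilon'$ if $\omega d$ is a wait, and $T(\varepsilon)=1/\varepsilon'$ otherwise. If $\varepsilon$ lies in no $I_\omega$, put $T(\varepsilon)=1/e_\emptyset(\varepsilon)$. The function $T$ is piecewise analytic with nonzero derivative, and its breakpoints accumulate only at 0.

Except at waits we have $T(\varepsilon)-\varepsilon\ge1$. At a wait the level drops by two, so

$$T(\varepsilon)-\varepsilon\ge\delta_{\ell(\omega)-1}-\delta_{\ell(\omega)}>0.$$

Let $W_p$ be the set of all $\varepsilon=e_\omega(\theta)$ such that $\omega$ has root number $p$ and $\omega d$ is a wait. Only finitely many $\omega$ occur here, because the letter $d$ must lie in the same round as the last letter of the root. Hence $1/(T(\varepsilon)-\varepsilon)\le L_p$ on $W_p$, with $L_p$ independent of all slopes. Moreover, the measure $|W_p|$ tends to 0 with the slope of $c_p$. Since $\mu(r)/r\to\infty$, we may take this slope so small that

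$$L_p\min\{r,|W_p|\}\le2^{-p}\mu(r)\qquad(0<r\le1).$$

Summing over $p$, we obtain for every interval $I\subset(0,1)$ of length $r$

$$\int_I\frac{d\eta}{T(\eta)-\eta}\le r+\mu(r).\tag{3.3}$$

### The function and its Newton steps

For $0\le\varepsilon\le1$ put

$$\varphi(\varepsilon)=\sqrt2\,\exp\int_\varepsilon^1\frac{d\eta}{T(\eta)-\eta},$$

and define

$$g(s,t)=\begin{cases}g_2(s,t)&\text{if }s+t\ge0,\\ s\,\varphi(-t/s)&\text{if }0<t<-s,\\ t\,\varphi(-s/t)&\text{if }0<s<-t,\\ \tfrac12\varphi(0)\,g_2(s,t)&\text{if }s,t\le0.\end{cases}\tag{3.4}$$

In the second region, with $\varepsilon=-t/s$, differentiation gives

$$Dg(s,t)=\frac{\varphi(\varepsilon)}{T(\varepsilon)-\varepsilon}\,\big(T(\varepsilon),\,1\big)\tag{3.5}$$

except at the breakpoints of $T$. The third region is symmetric to the second.

**Lemma 3.1.** *The function (3.4) is a symmetric, positively homogeneous NCP-function, nondecreasing in both variables. Outside the two closed negative half-axes it is locally Lipschitz and piecewise analytic. On the unit ball, $|g(\sigma)-g(\sigma')|\le C\mu(\|\sigma-\sigma'\|)$.*

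**Proof.** The four formulas agree on common boundaries, since $g_2(-1,1)=-\sqrt2$ and $g_2(-1,0)=-2$. Further, $g<0$ for $s+t<0$. Monotonicity follows from continuity, $Dg_2\ge0$ and (3.5).

It remains to check the modulus. By (3.3), $\varphi$ has the modulus $C\mu$. Let $\sigma=\rho(-1,\varepsilon)$ and $\sigma'=\rho'(-1,\varepsilon')$ with $\rho,\rho',\varepsilon,\varepsilon'\in[0,1]$. Then

$$|g(\sigma)-g(\sigma')|\le\varphi(0)|\rho-\rho'|+C\rho\,\mu(|\varepsilon-\varepsilon'|).$$

Concavity gives $\rho\,\mu(r)\le\mu(\rho r)$, and $\rho|\varepsilon-\varepsilon'|\le2\|\sigma-\sigma'\|$. This proves the estimate in the second and third regions. In the other two, $g$ is Lipschitz. Finally, any segment splits into at most four parts, each in the closure of one region. ∎

Thus $g$ has the properties (4.9)–(4.11) required of pNCP in [10]. It gives up the Lipschitz continuity contained in (4.8) there.

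**Rule at kinks.** At $\sigma\neq0$ we take the gradient of the formula which (3.4) assigns to $\sigma$, and we use (3.5) also at breakpoints of $T$. If $\sigma_i(x^k)=0$ and $k\ge1$, we take $Dg_2(v^\beta(\varepsilon))$, where $\beta,\varepsilon$ are the side and tilt of index $i$ in the preceding step. If $\sigma_i(x^0)=0$, we take $Dg_2(1,1)$.

All these vectors are limits of gradients at $C^1$-points, that is, elements of the set $D^0g(\sigma)$ of [10].

Let $\beta^k,\varepsilon^k$ be the sides and tilts of the gradients chosen at $x^k$. *Step $k$* computes $x^{k+1}=x(\beta^k,\varepsilon^k)$ and $y^k=y(\beta^k,\varepsilon^k)$. By (3.4), (3.5) and symmetry, it updates index $i$ as follows.

(a) If $y_i^k\ge0$, the side is kept and the new tilt is $F(\varepsilon_i^k)$. In particular, $e_\omega(\theta)$ becomes $e_{\omega0}(\theta)$.

(b) If $y_i^k<0$ and $\varepsilon_i^k=e_\omega(\theta)$, the new tilt is $\varepsilon'$ from (3.2). The side is switched exactly if $\omega d$ is an entry or a pivot.

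(c) If $y_i^k<0$ and $\varepsilon_i^k$ lies in no $I_\omega$, the new tilt lies in $I_\emptyset$. The exceptions are the tilts 0 and 1, which become $1/2$ and $\delta_1$.

Positive tilts remain positive. So the whole sequence is well defined if (2.2) holds for $\varepsilon^0$.

## 4 Convergence

In this section $g$ is the function (3.4), and (2.2) holds for $\varepsilon^0$.

### Quiet passes

We call an index *restless* if $y_i^k<0$ for infinitely many $k$, and *settled* otherwise. The corresponding index sets are $\mathcal R$ and $\mathcal S$.

From some step on, a restless index carries a word: $\varepsilon_i^k\in I_{\omega_i^k}$. Step $k$ appends one letter to this word, in position $k+o_i$, where $o_i$ is a fixed integer. The letter is 0 exactly if $y_i^k\ge0$. In the limit we obtain an infinite word. Two different restless indices are *twins* if their infinite words coincide.

Since $\ell(\omega)>|\omega|$, the tilts of restless indices tend to 0. By (a), so do those of settled indices. Hence $\varepsilon^k\to0$.

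We use the division into rounds, passes and slots also for the step numbers $k$. A pass is *quiet* if no restless index produces an entry during its steps.

**Lemma 4.1.** *For all large $m$, round $m$ contains a quiet pass, and this pass has the following property. Let $\bar\varepsilon\in[0,1)^n$ satisfy (2.2), and suppose that*

$$y_i^k\ge0\ \Rightarrow\ y_i(\beta^k,\bar\varepsilon)\ge0,\qquad y_i^k<0\ \Rightarrow\ y_i(\beta^k,\bar\varepsilon)\le0\tag{4.1}$$

*for all $i\in\mathcal R$ and all steps $k$ of the pass. Then $y(\beta^{k'},\bar\varepsilon)\ge0$ on $\mathcal R$, where $k'$ is the first step after the pass.*

**Proof.** Take $m$ so large that the following hold:

- $m>3n$, and $m>2|o_i|$ for all $i\in\mathcal R$;
- different infinite words differ within their first $m$ letters;
- from round $m$ on, all restless indices carry words and all settled ones have $y_i^k\ge0$.

During the steps of round $m$, an index writes only in positions of the rounds $m-1,m,m+1$. So it produces at most three entries, and one of the $m$ passes is quiet.

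Let $K_j$ be the set of restless indices with name $j$ in round $m$. Its members have the same infinite word. By the bound on $o_i$, the letters of a window in the rounds $m-1,m,m+1$ are written during the steps of the slot containing that window.

Consider a slot of the quiet pass, with label $j$, and let $\beta$ be the side vector at its first step. Only pivots can switch sides in this slot. So only members of $K_j$ can switch, and either all of them switch once or none does.

If none switches and $K_j\ne\emptyset$, their common window contains a letter 0. Each $i\in K_j$ then has $y_i^k\ge0$ at some step of the slot, and $\beta^k=\beta$ at that step. By (4.1), $y(\beta,\bar\varepsilon)\ge0$ on $K_j$.

If all switch, all letters in the window are nonzero. Their offsets differ by at most $m-1$. So each member writes its first window letter no later than the step in which the first pivot is produced. At that step we still have $\beta^k=\beta$. By (4.1), $y(\beta,\bar\varepsilon)\le0$ on $K_j$.

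In both cases the slot performs a permitted call of $j$ for $\bar\varepsilon$. The pass follows $\Pi_{3^m}$, and Lemma 2.2 applies. ∎

### P-matrices

**Theorem 4.2.** (*all starting points*) *Let $M$ be a P-matrix of any order. For all $q$ and $x^0$, the method (1.3) with the function (3.4) and the rule at kinks is well defined and converges Q-quadratically to the solution $x^*$ of (1.1).*

**Proof.** The finitely many maps $y(\beta,\cdot)$ are continuous at 0, and $\varepsilon^k\to0$. Hence (4.1) holds with $\bar\varepsilon=0$ for all $i$ and all large $k$.

Lemma 4.1 gives an arbitrarily large $k'$ with $y(\beta^{k'},0)\ge0$ on $\mathcal R$. On $\mathcal S$ the same inequality follows from (4.1). Thus $x(\beta^{k'},0)=x^*$.

A switch at step $k$ requires $y_i^k<0$, hence $y_i(\beta^k,0)\le0$. By induction, for $k\geq k'$ only indices with $y_i(\beta^k,0)=0$ are switched, and $x(\beta^k,0)=x^*$. Therefore $x^{k+1}=x(\beta^k,\varepsilon^k)\to x^*$.

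For the rate, normalize (1.3) by $\max\{a_i,b_i\}=1$. The matrices $\operatorname{diag}(a)+\operatorname{diag}(b)M$ then lie in a compact set of nonsingular matrices. So

$$\|x^{k+1}-x^*\|\le C\max_i|a_ix_i^*+b_iu_i(x^*)|.$$

The $i$-th term vanishes if $\sigma_i(x^*)=0$. Otherwise $g=g_2$ near $\sigma_i(x^*)$, and the formula for $Dg_2$ shows that the term is $O(\|x^k-x^*\|^2)$. ∎

### Sufficient matrices

Now let $M$ be a $P_0$-matrix. For weights $w_i=a_i/b_i\in(0,\infty)$, the solution of (1.3) is

$$X(w)=-(M+\operatorname{diag}w)^{-1}q.$$

Let $Z$ be the set of indices with $X_i\equiv0$, and let $Y$ be its complement. For $i\in Z$ we have $\sigma_i(X(w))=0$. So $X$ does not depend on these $w_i$, and these indices are settled.

We assume that no $u_i$ vanishes identically. Otherwise $g(\sigma_i(x))=0$ on the half-space $x_i>0$, and the Jacobian is singular there for every NCP-function.

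**Lemma 4.3.** *Let $M$ be $P_0$ and $u_i\not\equiv0$ for all $i$. For almost every $x^0$, all tilts are positive, there are no twins, and $g$ is $C^1$ near $\sigma_i(x^k)$ for all $k$ and all $i\in Y$.*

**Proof.** Almost every $x^0$ has $x_i^0u_i(x^0)\ne0$ for all $i$. Then all tilts are positive.

Call a measurable map *admissible* if preimages of null sets are null sets. This property is preserved by composition and by Cartesian products.

Consider the rational map $x\mapsto(u_i(x)/x_i)_{i\in Y}$. Choose $w$ with $X_i(w)\ne0$ for all $i\in Y$. At $x=X(w)$, the derivative with respect to $x_Y$ is

$$\operatorname{diag}(x_Y)^{-1}(M_{YY}+\operatorname{diag}w_Y),$$

which is nonsingular. Hence the map is a submersion outside a null set, and it is admissible.

The weight $w_i^k$ is obtained from $u_i(x^0)/x_i^0$ by one of finitely many real functions, selected by the signs that have occurred. These functions are compositions of maps with countably many nonconstant analytic pieces, so they are admissible. Consequently, each of the following countably many events occurs only for a null set of starting points:

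- $X_i(w^k)=0$, with $i\in Y$;
- $w_i^k$ or $-u_i(x^0)/x_i^0$, with $i\in Y$, corresponds to one of the countably many kink rays of $g$;
- $\varepsilon_i^k=\varepsilon_j^{k'}$, with different $i,j\in Y$ and any $k,k'$.

Finally, let $i,j$ be twins. They belong to $Y$. At suitable steps $k,k'$ they carry the same word $\omega$, with tilts $e_\omega(\theta)$ and $e_\omega(\theta')$. By (3.2), the infinitely many later nonzero letters list the binary digits of $\theta$, and also those of $\theta'$. So $\theta=\theta'$, which is the third event. ∎

For these starting points, the rule at kinks has no influence. The rows in $Y$ use classical derivatives, and any positive pairs may be used for the rows in $Z$.

**Lemma 4.4.** *Let $M$ be $P_0$. If all tilts are positive and there are no twins, then all indices are settled.*

**Proof.** Assume $\mathcal R\neq\emptyset$. For $i\in\mathcal R$, let $m_i$ be the round of the last nonzero letter of $\omega_i^k$, and let $\nu_i$ be the name in that round. As $k\to\infty$ we have $m_i\to\infty$. Since there are no twins, the pairs $(m_i,\nu_i)$ are different for large $k$. By (3.1), the levels $\ell_i^k=\ell(\omega_i^k)$ satisfy

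$$\ell_i^k-k\to\infty,\qquad|\ell_i^k-\ell_j^k|\to\infty\quad(i\ne j).\tag{4.2}$$

For large $k$ they are ordered like the intervals $J(m_i,\nu_i)$. So their order can change only at an entry.

*We claim that, for large $k$, the sign of $y_i(\beta,\varepsilon^k)$ depends only on $i$, $\beta$ and this order.*

By Cramer's rule, $y_i(\beta,\cdot)=P/Q$, where $P$ and $Q$ are affine in each $\varepsilon_j$. By Lemma 2.1, $Q$ has constant sign on $(0,1)^n$. Write

$$P(\varepsilon)=\sum_{A\subset\mathcal R}P_A(\varepsilon_{\mathcal S})\prod_{j\in A}\varepsilon_j.$$

Discard the sets $A$ with $P_A(\varepsilon_{\mathcal S}^k)=0$ for all large $k$. If none remains, the sign is eventually zero. By Lemma 2.3, each remaining coefficient eventually has a fixed sign, and the logarithm of its absolute value is $O(2^k)$.

Compare the terms of two remaining sets. Let $j$ have the highest level in their symmetric difference. By (2.3) and (4.2), $\log(1/\varepsilon_j^k)$ exceeds $2^k$ by a factor tending to infinity. It exceeds the logarithms belonging to the other indices of the symmetric difference in the same way. So the term containing $\varepsilon_j$ is negligible against the other one. Thus a single term dominates $P(\varepsilon^k)$, and the order of the levels determines which one. This proves the claim.

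Now take a late quiet pass, and let $k'$ be the first step after it. The order is constant from the beginning of the pass up to $k'$. By the claim, (4.1) holds with $\bar\varepsilon=\varepsilon^{k'}$. Lemma 4.1 gives $y^{k'}\ge0$ on $\mathcal R$, and the same holds on $\mathcal S$.

Step $k'$ therefore changes neither the sides nor the order. The claim yields $y^{k'+1}\ge0$ and, by induction, $y^k\ge0$ for all $k\ge k'$. This contradicts $\mathcal R\neq\emptyset$. ∎

**Theorem 4.5.** (*almost all starting points*) *Let $M$ be a $P_0$-matrix of any order, and let no $u_i$ vanish identically. For almost every $x^0$, the method (1.3) with the function (3.4) is well defined, and either $x^k$ converges Q-quadratically to a solution of (1.1), or $\|x^k\|\to\infty$. If $M$ is sufficient, the first case occurs if and only if the LCP is feasible.*

**Proof.** By Lemmas 4.3 and 4.4, for large $k$ we have a constant side vector $\beta^k=\beta$, and

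$$y^k\ge0,\qquad\varepsilon_i^{k+1}=F(\varepsilon_i^k)>0.$$

Each component of $x^{k+1}=x(\beta,\varepsilon^k)$ is a quotient of polynomials in $\varepsilon^k$. By Lemma 2.3, it is eventually zero or asymptotic to $c\lambda^{2^k}$ with $c\neq0$ and $\lambda>0$. So either $\|x^k\|\to\infty$ or $x^k$ has a limit $x^*$.

In the second case $x^*$ solves (1.1), because $y^k\ge0$ and $\varepsilon^k\to0$. Apply the same argument to the components of $x(\beta,\varepsilon^k)-x^*$. It shows that $\|x^k-x^*\|$ is eventually zero or asymptotic to $c\lambda^{2^k}$ with $c>0$ and $0<\lambda<1$. This is Q-quadratic convergence.

An infeasible LCP has no solution. It remains to exclude $\|x^k\|\to\infty$ when $M$ is sufficient and a feasible point $\hat x$ exists. Let $\xi\neq0$ be a cluster point of $x^k/\|x^k\|$. Then

$$(\xi_i,(M\xi)_i)=\bar y_i\,v^{\beta_i}(0)\quad\text{with }\bar y\ge0,$$

and $I=\{i:\bar y_i>0\}$ is not empty. Fix a large $k$ with $y_i^{k-1}>0$ for all $i\in I$. Put $\zeta=x^k-\hat x+\rho\,\xi$ and let $\rho\to\infty$.

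For $i\notin I$, the product $\zeta_i(M\zeta)_i$ does not depend on $\rho$. For $i\in I$ with $\beta_i=0$, we have $\zeta_i\to\infty$, while

$$(M\zeta)_i=-\varepsilon_i^{k-1}y_i^{k-1}-u_i(\hat x)<0$$

is constant. For $\beta_i=1$ the two factors exchange their roles. So the products with $i\in I$ tend to $-\infty$ and all others are constant. This contradicts (1.4). ∎

**Remark.** The schedule is extremely long, and the tilts soon leave the range of floating point numbers. Theorems 4.2 and 4.5 concern exact arithmetic. They contain no useful bound on the number of steps before the quadratic phase.

## 5 Failure of Lipschitz NCP-functions

With bounded gradients, a violated index can wait only for a bounded time. We use this to keep a violation travelling around a ring of variables for ever.

**Theorem 5.1.** *Let $g$ be a continuous, positively homogeneous NCP-function which is negative outside $R^2_+$, and let $L>0$. Then there are a symmetric positive definite $M$, a vector $q>0$ and a nonempty open set $U$ with the following property. If $x^0\in U$ and the steps (1.3) use nonzero pairs $(a_i,b_i)\in[0,L]^2$ satisfying (1.2) at $\sigma_i(x^k)$, then $\|x^k\|\ge1$ for all $k$. The unique solution of the LCP is $x^*=0$.*

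**Proof.** *Step 1. Motion of the weights.* Let $w=a/b\in[0,\infty]$ denote the present weight of an index and $w^+$ the next one.

At a positive multiple of $(1,-w)$ with $w\le1$, identity (1.2) gives $w^+\le1$. At a positive multiple of $(s,-1)$ with $0\le s\le1$, it gives $w^+\le L/|g(s,-1)|$. So there is a constant $K\geq1$ with $w^+\le K$ at all nonzero points of the closed fourth quadrant.

At a positive multiple of $(-1,w)$, identity (1.2) gives $w^+\ge w+|g(-1,w)|/L$. At a positive multiple of $(0,1)$, it gives $w^+=\infty$. So consecutive steps at nonzero points of the closed second quadrant never decrease $w$, and they raise it above any given bound in a bounded number of steps.

*Step 2. The problem.* Let $\Lambda$ be large and $\gamma=24/\Lambda$. We use *cells* $j$ modulo $2N+1$, where $N\geq1$ is chosen later. Each cell has two variables $x_j',x_j''$. Put

$$r_j=-(x_j'+x_j''+\gamma x_{j-1}''),$$

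$$f(x)=\sum_j\Big(\frac{r_j^2}2+\frac{(x_j')^2+(x_j'')^2}{2\Lambda}+x_j'+6x_j''\Big),\qquad u=K\Lambda\,Df.$$

Then $M$ is symmetric positive definite and $q>0$. Abbreviate

$$t_j=6-\gamma r_{j+1},\qquad p_j=-\gamma x_j'',\qquad z_j'=r_j-1,\qquad z_j''=r_j-t_j.$$

For each variable we have $u_i=K(x_i-\Lambda z_i)$. With $c_i=\Lambda/(1+w_i/K)\in[0,\Lambda]$, equation (1.3) becomes $x_i=c_iz_i$. Hence $\sigma_i=z_i\,(c_i,\,-K(\Lambda-c_i))$.

Denote the two values $c_i$ of cell $j$ by $A_j,B_j$, and let $D_j=1+A_j+B_j$. From $r_j=p_{j-1}-A_jz_j'-B_jz_j''$ we get $D_jr_j=p_{j-1}+A_j+B_jt_j$. Therefore

$$D_jz_j'=p_{j-1}-1+B_j(t_j-1),\qquad D_jz_j''=p_{j-1}-t_j-A_j(t_j-1).\tag{5.1}$$

Also $p_j=-\gamma B_jz_j''$ and $\gamma A_jB_j/D_j\le24$. In the maximum norm, it follows that

$$\|p\|\le\gamma(\|p\|+\|t\|)+24(\|t\|+1),\qquad\|r\|\le\|p\|+1+\|t\|,\qquad\|t\|\le6+\gamma\|r\|.$$

For small $\gamma$, these three norms are bounded by an absolute constant. Hence $t_j=6+O(\gamma)$ and $p_j=5\gamma A_jB_j/D_j+O(\gamma)$, uniformly in $N$ and in the weights. Put $\eta=1/100$ and fix $\Lambda$ so large that

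$$\gamma\le\eta,\qquad|t_j-6|\le\eta,\qquad|p_j-5\gamma A_jB_j/D_j|\le\eta.\tag{5.2}$$

In particular, $-\eta\le p_j\le121$ and $z_j'>z_j''$. By Step 1 we can now fix $N$ such that the following rules hold.

(+) If $z_i>0$, the next value of $c_i$ is at least $\Lambda/2$.

(−) If $z_i<0$, then $c_i$ does not increase. After $N$ such steps in a row, $c_i\le1/10$.

*Step 3. The travelling violation.* Let $x^0$ solve the weighted equation for values $c_i\in(0,\Lambda)$ with

$$A_{-1},B_{-1}>\Lambda/2,\qquad A_j,B_j<1/10\quad(j\ne-1).\tag{5.3}$$

Quantities "at time $k$" belong to $x^k$ and to the equation which produced it. First we show that, at all times,

$$\gamma B_j-2\eta\le p_j\le5\gamma B_j+\eta.\tag{5.4}$$

The upper bound follows from (5.2). So does the lower bound if $A_j\ge\Lambda/2$, since then $A_j/D_j\ge1/5$. If $A_j<\Lambda/2$, it suffices to show $B_j\le1$. At time 0 this is (5.3). Later, (+) shows that $z_j'\le0$ at the preceding time. At that time (5.1) gives $B_j\le1$, and $z_j''<0$. So $B_j\le1$ persists by (−).

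The *age* of cell $j$ at time $k$ is the residue of $k-j$ in $\{0,\dots,2N\}$. We prove by induction on $k$:

$$z_j''>0\text{ for the cell of age }0,\qquad z_j''<0\text{ for all other cells.}\tag{5.5}$$

Assume (5.5) at all times before $k$. By (+), (−) and (5.3), the following holds at all times up to $k$: the cell of age 1 has $A_j,B_j\ge\Lambda/2$, and cells of age 0 or of age greater than $N$ have $B_j\le1/10$.

If both $B_{j-1}$ and $B_j$ are at most $1/10$, then (5.1) and (5.4) give

$$D_jz_j'\le2\eta-1+(5+\eta)/10<0.\tag{5.6}$$

This applies at the $N$ ages $N+1,\dots,2N$. By (−), together with (5.3) when $k<N$, the cell $j$ of age 0 at time $k$ has $A_j\le1/10$. Its predecessor has age 1, so $p_{j-1}\ge12-2\eta$ by (5.4). Now (5.1) yields $z_j''>0$.

Let $j$ be any other cell. If $A_j\ge\Lambda/2$, then $D_jz_j''\le121-2\Lambda<0$. If $A_j<\Lambda/2$, it suffices by (5.1) to show $p_{j-1}<t_j$. For $k=0$ we have $p_{j-1}\le2\eta$ by (5.3) and (5.4).

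For $k\ge1$, we had $z_j'\le0$ at time $k-1$. At that time, (5.1) gives $p_{j-1}\le1$, and (5.4) gives $\gamma B_{j-1}\le1+2\eta$. Cell $j-1$ did not have age 0 at time $k-1$, so $B_{j-1}$ has not increased. At time $k$, therefore,

$$p_{j-1}\le5(1+2\eta)+\eta<6-\eta\le t_j.$$

This proves (5.5). At every time, the cell of age 1 has $|x_j''|=p_j/\gamma\ge1$.

*Step 4. The open set.* Let $U$ consist of all $x$ with nonzero components for which the weights $w_i=-u_i(x)/x_i$ are positive and satisfy (5.3). This set is open, and Step 3 applies to each of its points.

To see that $U\ne\emptyset$, take any $x^0$ as in Step 3. All $z_j''$ are nonzero by (5.5). Further, $z_0'>z_0''>0$, and $z_{-1}'>0$ by (5.1). All other $z_j'$ are negative by (5.6). So all components $x_i^0=c_iz_i$ are nonzero, and $x^0\in U$. ∎

The theorem covers every $g\in$ pNCP with the Newton map $D^0g$, by (4.11), (4.13) and (4.14) of [10]. It also covers every positively homogeneous, nondecreasing, Lipschitz NCP-function with Clarke's generalized gradient. Indeed, the elements of this set are nonnegative and bounded and satisfy (1.2), and a zero element makes the Newton matrix singular. The selection may depend on the whole history of the iteration.

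For such functions, a modulus $\mu$ with bounded $\mu(r)/r$ means Lipschitz continuity. So Lemma 3.1, Theorem 4.2 and Theorem 5.1 determine the exact threshold.

**Corollary 5.2.** *Let $\mu$ be continuous, increasing and concave, with $\mu(0)=0$. The following are equivalent.*

(i) *There is a positively homogeneous, nondecreasing NCP-function, with modulus of continuity $C\mu$ on the unit ball, for which (1.3), with some selection of limits of gradients, is well defined and converges to the solution of every LCP with a symmetric positive definite matrix from almost every starting point.*

(ii) *$\mu(r)/r\to\infty$ as $r\downarrow0$.*

*In this case one such function has all the properties stated in Theorems 4.2 and 4.5.*
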